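# Sharp consistency conditions and contraction rates for hierarchical Pólya trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hierarchical Adaptive Pólya Tree of Christensen and Ma shares information between $k$ related samples. Its posterior is known to be weakly consistent when $k$ is fixed and the sample sizes are equal. We study the same prior for any number of samples, of any sizes $n_1,\dots,n_k\ge2$. The posterior of the first distribution is weakly consistent at all continuous truths if and only if $\sum_i\log n_i=o(n_1)$. We also find its worst-case Wasserstein risk up to constants, unless that sample holds most of the data. For fixed $k$, Hellinger consistency at all densities of finite entropy holds if and only if $\sum_i n_i=O(n_1)$. We prove a Hellinger oracle inequality, for all densities, whose constant does not depend on $k$ or on the sample sizes. It gives adaptive rates that can be polynomially faster than any single-sample rate. For equal sample sizes these rates are exact for this posterior, and are minimax up to logarithms.

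## 1 Introduction

Hierarchical models are fitted to related samples in the hope that each distribution will be estimated better than it would be from its own data. A theory for such a model should therefore say how much is gained by sharing information, and when sharing does harm. Both questions are most pressing when the samples are numerous or differ greatly in size.

Most existing answers concern the Dirichlet process. Nguyen (2016) studies recovery of the base measure of a hierarchical Dirichlet process, and shows gains from borrowing for mixing measures. Catalano et al. (2022) obtain contraction rates for hierarchical Dirichlet mixtures that depend on the relation between the sample sizes. Outside density estimation, Horiguchi et al. (2023) find optimal rates in a two-level Gaussian white noise model.

Pólya trees model densities without a mixing kernel. For one sample, contraction rates are known for the standard Pólya tree (Castillo, 2017) and for its spike-and-slab and optional versions (Castillo and Mismer, 2021; Castillo and Randrianarisoa, 2022). For several samples, Christensen and Ma (2020) build the Hierarchical Adaptive Pólya Tree (HAPT) on the model of Ma (2017). Their Theorem 3 gives weak consistency for a fixed number of equally sized samples. The DNase-seq data they analyse, however, consist of 265 samples with sizes from 201 to 2099.

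We give a finite-sample theory for the HAPT that covers such designs. It shows that the average risk is well controlled however many samples there are. An individual sample, on the other hand, can be estimated inconsistently because of the others, and we identify the designs for which this happens.

Section 2 specifies the model and places our results among earlier ones. Section 3 defines the risks. Section 4 states the theorems, Section 5 draws consequences for practice, and Section 6 lists what remains open.

## 2 Model

### 2.1 Reviewing the tree construction

Let $\Omega=(0,1]$, and let $\mathcal A_l$ be its partition into $2^l$ dyadic cells. The cells of all levels $l\ge0$ are the nodes of a binary tree. A node $A$ has left child $A^-$ and right child $A^+$. The *split* of a distribution at $A$ is the conditional probability of $A^-$ given $A$. It may be chosen arbitrarily if $A$ is null.

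By a *tree* $U$ we mean a finite, possibly empty, set of nodes that contains the ancestors of each of its members. Its *leaves* are the $|U|+1$ maximal cells not in $U$. They partition $\Omega$.

### 2.2 The Hierarchical Adaptive Pólya Tree

The base measure $Q_0$ is uniform. Two independent Markov chains $S_\tau,S_\nu$ run down the tree, with states $1,\dots,I$, where $I\ge2$. Their initial laws have full support. Their transition matrices are those recommended by Christensen and Ma,
$$\Gamma(s,s')\propto e^{\beta(s'-s)}\mathbf 1\{s'\ge s\},\qquad\beta>0 .$$
Given the states, the concentrations $\tau(A)\sim F_{S_\tau(A)}$ and $\nu(A)\sim F_{S_\nu(A)}$ are independent. Here $F_I$ is the point mass at $\infty$, and $F_1,\dots,F_{I-1}$ are distributions on a bounded interval $(0,b]$, with $b\ge1$. The two chains may have different hyperparameters. Independently over nodes,
$$\theta(A)\sim\mathrm{Beta}\big(\tfrac12\nu(A),\tfrac12\nu(A)\big),\qquad
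\theta_i(A)\mid\theta(A)\overset{iid}\sim\mathrm{Beta}\big(\theta(A)\tau(A),(1-\theta(A))\tau(A)\big).$$
An infinite concentration means a point mass at the mean. The distribution $Q_i$ of sample $i$ has splits $\theta_i(A)$ and density $q_i$. We write $\Pi$ for this prior. It is not truncated, and its hyperparameters do not depend on the design.

Put
$$T=\{A:\tau(A)<\infty\},\qquad T'=T\cup\{A:\nu(A)<\infty\}.$$
These sets are almost surely finite (see the proof of Lemma S4). The samples have separate splits on $T$, a common split on $T'\setminus T$, and split $1/2$ elsewhere. For trees $U\subset V$, let $\mathcal M(U,V)$ be the corresponding set of $k$-tuples of densities, with splits that are free on $U$, common on $V\setminus U$, and $1/2$ outside $V$.

### 2.3 Comparison to existing results

1. **Designs.** Christensen and Ma (2020) and Catalano et al. (2022) give sufficient conditions, for a fixed number of samples. The conditions in Theorems 1 and 3 are also necessary, and Theorems 1, 2 and 4 hold uniformly in $k$.

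2. **Borrowing.** The Pólya tree rates cited above are single-sample rates. The rate in Theorem 4 has the two-term form that Horiguchi et al. (2023) found in white noise, where they achieve adaptation by Lepskii's method. Its dependence on the size of the differences between samples parallels the parametric result of Duan and Wang (2023). Here the rate is attained for densities by a single posterior.

3. **Oracle inequality.** Bounds that involve only prior mass are known for tempered posteriors (Zhang, 2006). Theorem 2 gives one for the ordinary HAPT posterior. A node of $T$ adds $k$ parameters at a prior cost that does not grow with $k$, so the usual sieve argument loses a factor $k$. We control these parameters through the likelihood instead.

## 3 Bayesian inference and risk

The data $\mathbf X$ consist of independent observations $X_{ij}\sim P_i$, for $j\le n_i$ and $i\le k$. Throughout, each $P_i$ is non-atomic and each $n_i\ge2$. We call $(n_1,\dots,n_k)$ the *design*, and put
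$$N=\sum_i n_i,\qquad\Lambda=\sum_i\log n_i .$$
The splits of $P_i$ are $p_i(A)$, its density (if it has one) is $f_i$, and the empirical distribution of sample $i$ is $\hat P_i$.

Let $n_i(A)$ count the points of sample $i$ in $A$. The likelihood is
$$L=\prod_A\prod_iL_{iA}(\theta_i(A)),\qquad L_{iA}(t)=(2t)^{n_i(A^-)}(2-2t)^{n_i(A^+)} .$$
The marginal likelihood $m(\mathbf X)=\int L\,d\Pi$ is finite, because the observations are distinct and a node containing at most one of them integrates to one. The posterior is $L\,d\Pi/m(\mathbf X)$.

We write $E_P$ for expectation over the data. We write $\mathbb E$ and $\mathbb P$ when the data are drawn from the $P_i$ and the parameters are then drawn from the posterior. Our distances are the Wasserstein distance $W_1$, which metrizes weak convergence, and the Hellinger distance, with $h^2(f,q)=\int(\sqrt f-\sqrt q)^2$. Both are bounded, so posterior consistency in probability is equivalent to convergence of their $\mathbb E$-expectations to zero. Kullback–Leibler divergence is denoted by KL. Unless stated otherwise, positive constants $c,C$ depend only on the hyperparameters.

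## 4 Theoretical results

All proofs are in the supplementary material. We begin with the weak topology. Let
$$r_1=\sup_{P_1,\dots,P_k}\mathbb E\,W_1(Q_1,P_1).$$

**Theorem 1 (Weak consistency).**

(a) *For every design and all $P_1,\dots,P_k$, we have $\mathbb E\sum_in_iW_1^2(Q_i,P_i)\le C\Lambda$. Moreover,*
$$c\Big(1-\frac{n_1}N\Big)\min\Big\{1,\sqrt{\Lambda/n_1}\Big\}\le r_1\le C\min\Big\{1,\sqrt{\Lambda/n_1}\Big\}.$$

(b) *Take any sequence of designs with $n_1\to\infty$, in which $k$ may vary. The posterior of $Q_1$ is weakly consistent for every fixed sequence $P_1,P_2,\dots$ if and only if $\Lambda/n_1\to0$. If this condition fails, it is inconsistent for some $P_1$ with a positive two-step density, with $P_2=P_3=\dots=Q_0$.*

*Remark 1.* For fixed $k$ and equal sizes, Theorem 1 recovers Theorem 3 of Christensen and Ma, adds a rate, and does not require densities. The underlying bound (S2) holds for every data set, so the convergence is then almost sure. Its proof also works, with a level-dependent constant, for unbounded $F_s$ and any non-atomic $Q_0$ that charges every cell. The sufficiency in (b) thus extends to those priors.

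For strong convergence, suppose the $P_i$ have densities, and define
$$R=E_P\log\frac{\prod_{i,j}f_i(X_{ij})}{m(\mathbf X)},\qquad
\mathrm{pen}(U,V)=\sum_{A\in U}\Big[1+\sum_i\log\{1+n_iP_i(A)\}\Big]+|V\setminus U|\log N .$$

**Theorem 2 (Oracle inequality).** *For every design and all densities $f_1,\dots,f_k$,*
$$\mathbb E\sum_in_ih^2(f_i,q_i)\le C(1+R)\le C'\inf_{U\subset V}\ \inf_{(g_i)\in\mathcal M(U,V)}\Big\{1+\sum_in_i\mathrm{KL}(f_i,g_i)+\mathrm{pen}(U,V)\Big\}.$$

*Remark 2.* We have $\mathrm{pen}(U,V)\le4|U|\Lambda+|V\setminus U|\log N$. A shared feature is therefore paid for once, rather than once per sample.

**Theorem 3 (Strong consistency).** *Fix $k\ge2$ and take any sequence of designs with $n_1\to\infty$. The posterior of $q_1$ is Hellinger consistent at every tuple with $\max_i\int f_i\log f_i<\infty$ if and only if $N/n_1$ is bounded. If $N/n_1$ is unbounded, it is inconsistent at a tuple of bounded densities with $f_1\equiv1$.*

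To quantify borrowing, let $\|v\|_s=\sup|v|+\sup_{x\ne y}|v(x)-v(y)|/|x-y|^s$. Fix $\alpha,\gamma\in(0,1]$ and $B>0$, and let $0\le\delta\le B$. Let $\mathcal F$ be the set of tuples $(f_1,\dots,f_k)$ for which some density $g$ satisfies
$$\|\log g\|_\alpha\le B,\qquad\max_i\|\log(f_i/g)\|_\gamma\le\delta .$$
Thus $\alpha$ is the smoothness of the common structure, while $\gamma$ and $\delta$ are the smoothness and size of the departures from it. Put
$$\mathcal L(f,q)=\sum_i\frac{n_i}Nh^2(f_i,q_i),\qquad
\Psi(x,y)=x^{\frac{2\alpha}{2\alpha+1}}+\min\Big\{\delta^2,\ \delta^{\frac2{2\gamma+1}}y^{\frac{2\gamma}{2\gamma+1}}\Big\}.$$

**Theorem 4 (Adaptive rates).** *The following hold with constants that depend only on the hyperparameters and on $\alpha,\gamma,B$.*

(a) *For every design, $\sup_{\mathcal F}\mathbb E\,\mathcal L(f,q)\le C\,\Psi(N^{-1}\log N,\ \Lambda/N)$.*

(b) *If $k\ge2$ and all $n_i=n$, then*
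$$\sup_{\mathcal F}\mathbb E\,\mathcal L(f,q)\asymp\Psi\Big(\frac{\log N}N,\frac{\log n}n\Big),\qquad
\inf_{\hat f}\sup_{\mathcal F}E_P\,\mathcal L(f,\hat f)\ge c\,\Psi\Big(\frac1N,\frac1n\Big),$$
*where the infimum is over all estimators.*

## 5 Methodological applications

### 5.1 The gain from borrowing

Suppose the common structure is rough and the departures are smooth, say $\alpha=1/4$ and $\gamma=1$. From one sample of size $n$, the minimax squared Hellinger risk is of order $n^{-1/3}$. With $k\ge n$ such samples, the HAPT has average risk $O\{(n^{-1}\log n)^{2/3}\}$.

If $\delta=0$, the HAPT attains the pooled rate up to a logarithm, without being told that the densities coincide. If the sizes are equal and the true densities are themselves exchangeable with values in $\mathcal F$, symmetry transfers the average bound to each sample.

### 5.2 Choice of design

With $k\ge2$ samples of size $n$, Theorem 1 gives
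$$r_1\asymp\min\{1,\sqrt{k\log n/n}\}.$$
The reason is that $\tau(A)$ is shared. Freeing the split of one sample frees the splits of all of them, and each incurs a Bayes factor penalty of the kind described by Lindley (1957). Once $k\log n$ is comparable to $n$, a single atypical sample can be missed even though the average risk is small.

Theorem 3 describes the opposite failure. A much larger sample can drive the trees to depths where a smaller sample has no data. This can occur however slowly $N/n_1$ diverges, and so also in designs that are weakly consistent.

## 6 Discussion

The HAPT borrows information at a nearly optimal rate on average, while guarantees for individual samples require the design conditions of Theorems 1 and 3. Sample-specific concentration parameters might weaken those conditions, at a computational cost.

Several questions remain. The two bounds in Theorem 1(a) match for every sample that holds at most half the data, but need not match for a dominant sample. Theorem 3 is limited to fixed $k$ and finite entropy. We have not studied recovery of the common distribution or of the dispersion function.

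---

# Supplementary material

## S1: Preliminary lemmas

Let $\rho>0$ be a lower bound for all initial probabilities and all nonzero transition probabilities of both chains. Let $E_\Pi$ denote expectation when the parameters are drawn from the prior and the data from the model.

**Lemma S1 (Marginal likelihood of a node).** *Let $m_A$ be the prior mean of $\prod_iL_{iA}(\theta_i(A))$ given the states $(S_\tau(A),S_\nu(A))$. Then*
$$m_A\ge c\prod_i\{1+n_i(A)\}^{-C}\max_tL_{iA}(t)\quad\text{in state }(1,1),$$
$$m_A\ge cN^{-C}\max_t\prod_iL_{iA}(t)\quad\text{in state }(I,1).$$

*Proof.* Fix $a>0$ and put $J=\lceil b\rceil$. A Beta variable $\xi$ with both parameters in $[a,b]$ has density at least $cx^J(1-x)^J$. Hence, for $n\ge1$,
$$E\,\xi^y(1-\xi)^{n-y}\ge\frac{c\,y!\,(n-y)!}{(n+2J+1)!}\ge(1+n)^{-C}\binom ny^{-1}\ge(1+n)^{-C}\max_tt^y(1-t)^{n-y}.$$
For $n=0$ the two ends are equal. If $a$ is small, then with conditional prior probability at least $c$ the Beta parameters of the $\theta_i(A)$, in the first case, or of $\theta(A)$, in the second, lie in $[a,b]$. Integrate over this event. ∎

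Call a Beta law *diffuse* if its parameters sum to at most $b$.

**Lemma S2 (Elementary bounds).**

(a) *A diffuse Beta variable $\xi$ has density at most $C$ on $[1/4,3/4]$. For $p\in[0,1]$, it satisfies $E(\xi-p)^2\ge\min(p,1-p)^2/(b+1)$.*

(b) *For every $l$, we have $\sum_{A\in\mathcal A_l}P_i(A)\{\theta_i(A)-p_i(A)\}^2\le h^2(f_i,q_i)$.*

*Proof.* (a) The Beta function decreases in each argument, so the density on $[1/4,3/4]$ is at most $16/\mathrm B(b,b)$. If $\xi$ has mean $\mu$, then
$$(b+1)E(\xi-p)^2\ge(\mu-p)^2+\mu(1-\mu)=\mu(1-p)^2+(1-\mu)p^2 .$$

(b) Write $p_i(A)=\cos^2\phi$ and $\theta_i(A)=\cos^2\phi'$, with angles in $[0,\pi/2]$. The plane vectors $(P_i(A^-)^{1/2},P_i(A^+)^{1/2})$ and $(Q_i(A^-)^{1/2},Q_i(A^+)^{1/2})$ are at squared distance at least $P_i(A)\sin^2(\phi-\phi')$. Also $|\cos^2\phi-\cos^2\phi'|\le|\sin(\phi-\phi')|$. Sum over $A$, and use the fact that coarsening decreases Hellinger distance. ∎

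The next lemma separates a binomial law from all diffuse beta-binomial laws at once.

**Lemma S3 (Test for overdispersion).** *For $n\ge2$ and $p\in[0,1]$ there is a function $G:\{0,\dots,n\}\to(0,\infty)$ with the following properties.*

(i) *$E\,G(Y)\le1$ whenever $Y\mid\xi\sim\mathrm{Bin}(n,\xi)$ and $\xi$ is diffuse Beta.*

(ii) *$E\{1/G(Y)\}\le e^{-cw}$ for $Y\sim\mathrm{Bin}(n,p)$, where $w=\min\{1,np,n(1-p)\}$.*

*For $p=1/2$, the bound in (ii) can be replaced by $n^{-c}$.*

*Proof.* We may let $G$ depend on the underlying Bernoulli variables $Z_1,\dots,Z_n$, because averaging over permutations preserves (i) and, by Jensen's inequality, (ii). By symmetry take $p\le1/2$. For $p=0$ take $G=1$. Put $t=1/(4b)$ and $\kappa=t/8$.

Suppose $p\ge\kappa$. Let $W=(Z_1-p)(Z_2-p)$, $\eta=\kappa^2/(b+1)$ and $G=1+\eta(\eta-W)/16$. Under the mixture, $EW=E(\xi-p)^2\ge\eta$, which gives (i). Under the binomial law, $EW=0$. Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$, we get $E(1/G)\le1-\eta^2/32$.

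Suppose $0<p<\kappa$. Let $r=\min(n,\lfloor2\kappa/p\rfloor)\ge2$, so that $\min(np,\kappa)\le rp\le2\kappa$. With $Z=Z_1+\dots+Z_r$, set
$$G=1+t\,\mathbf 1\{Z=1\}-\tfrac12\mathbf 1\{Z=2\}.$$
Under a diffuse $\mathrm{Beta}(a_1,a_2)$ mixture,
$$\frac{\Pr(Z=2)}{\Pr(Z=1)}=\frac{(r-1)(a_1+1)}{2(a_2+r-2)}\ge\frac1{2b},$$
which gives (i). Under the binomial law this ratio is at most $rp\le t/4$, and $\Pr(Z=1)\ge rp/2$. Therefore
$$E(1/G)=1-\frac t{1+t}\Pr(Z=1)+\Pr(Z=2)\le1-\frac{trp}8 .$$

Finally let $p=1/2$. By Chebyshev's inequality, the event $|Y/n-1/2|\le n^{-1/4}$ has binomial probability at least $1-n^{-1/2}$. By the same inequality and Lemma S2(a), it has mixture probability at most $Cn^{-1/4}$. Let $G=cn^{1/4}$ on this event and $G=c$ off it. Then (i) holds for small $c$, and $E(1/G)\le Cn^{-1/4}\le n^{-1/8}$ for $n\ge n_0$. For $n<n_0$, the first construction suffices after decreasing the exponent. ∎

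Part (a) of the last lemma is the Donsker–Varadhan inequality, used much as in Zhang (2006).

**Lemma S4 (Change of measure).** *Suppose $R<\infty$.*

(a) *If $\Phi$ is a function of the data and parameters with $E_\Pi e^\Phi\le1$, then $\mathbb E\Phi\le R$.*

(b) *$\mathbb E|T'|\le C(1+R)$.*

(c) *If statistics $\Phi(U,V)$ satisfy $E_Pe^{\Phi(U,V)}\le1$ for each fixed pair of trees $U\subset V$, then $\mathbb E\,\Phi(T,T')\le C(1+R)$.*

*In (a) and (c) the positive part of $\Phi$ is integrable, so such bounds may be added.*

*Proof.* (a) Let $\hat R=\log\{\prod f_i(X_{ij})/m(\mathbf X)\}$, which is integrable with mean $R$. Bayes' formula gives $\mathbb Ee^{\Phi-\hat R}\le E_\Pi e^\Phi\le1$. Apply Jensen's inequality.

(b) For either chain, let $\Gamma'$ be the restriction of $\Gamma$ to the states below $I$. It is triangular, with diagonal entries at most $(1+e^\beta)^{-1}<1/2$. So the vector $w=\sum_{r\ge0}(2\Gamma')^r\mathbf 1$ is finite, and $2\Gamma'w=w-\mathbf 1$.

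Let $z_s^{(l)}$ be the moment generating function at $\eta/2$, given root state $s<I$, of the number of nodes of level less than $l$ whose state is below $I$. Then $z_s^{(0)}=1$ and
$$z_s^{(l+1)}=e^{\eta/2}\Big\{1+\sum_{s'<I}\Gamma(s,s')(z_{s'}^{(l)}-1)\Big\}^2 .$$
For small $\eta>0$ we have $e^{\eta/2}\{1+\eta(w_s-1)/2\}^2\le1+\eta w_s$ for all $s$. By induction, $z_s^{(l)}\le1+\eta w_s$ for all $l$. The chains are independent, so $E_\Pi e^{\eta|T'|/2}\le C$. Apply (a).

(c) There are at most $4^v2^v$ pairs $U\subset V$ with $|V|=v$. Hence
$$\mathbb E\big[e^{\Phi(T,T')}16^{-|T'|}\big]\le\sum_{U\subset V}16^{-|V|}\le2 .$$
Apply Jensen's inequality and (b). ∎

## S2: Proofs of theoretical results

### Proof of Theorem 1: Weak consistency

*Upper bound.* Fix $l\ge1$, and put
$$Z_l=\sum_in_i\sum_{A\in\mathcal A_l}\hat P_i(A)\log\frac{\hat P_i(A)}{Q_i(A)} .$$
The factor of $L$ from levels less than $l$ equals $\hat Le^{-Z_l}$, where $\hat L$ is the product of the $\max_tL_{iA}(t)$ over those levels and all samples. Let $H(\sigma)$ be the prior mean of the remaining factor, given that the states at level $l$ form the configuration $\sigma$. By the Markov property,
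$$\int e^{Z_l}L\,d\Pi\le\hat L\max_\sigma H(\sigma).$$
To bound $m(\mathbf X)$ from below, put all nodes of level less than $l$ in state $(1,1)$, and put level $l$ in the maximizing configuration. This has prior probability at least $\rho^{2^{l+2}}$. By Lemma S1,
$$m(\mathbf X)\ge e^{-C2^l\Lambda}\hat L\max_\sigma H(\sigma).\tag{S1}$$
Dividing and applying Jensen's inequality gives, for every data set,
$$\int Z_l\,d\Pi(\cdot\mid\mathbf X)\le C2^l\Lambda .\tag{S2}$$

Let $\Delta_{il}=\sum_{A\in\mathcal A_l}|Q_i(A)-\hat P_i(A)|$. Pinsker's inequality gives $\sum_in_i\Delta_{il}^2\le2Z_l$. The interval $(0,x)$ is the disjoint union of the left siblings of those cells that contain $x$ and are right children. Since $W_1$ is the $L_1$ distance between distribution functions, integration over $x$ gives the standard bound $W_1(Q_i,\hat P_i)\le\sum_{l\ge1}2^{-l}\Delta_{il}$. By Minkowski's inequality,
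$$\Big\{\int\sum_in_iW_1^2(Q_i,\hat P_i)\,d\Pi(\cdot\mid\mathbf X)\Big\}^{1/2}\le\sum_{l\ge1}2^{-l}(C2^l\Lambda)^{1/2}\le C\sqrt\Lambda .$$
Also $E_PW_1^2(\hat P_i,P_i)\le1/(4n_i)$, and $k\le2\Lambda$. Together with $W_1\le1$, this proves both upper bounds in (a) and the sufficiency in (b).

*Lower bound: reduction to the root.* Let $0\le\varepsilon\le1/4$. Let $P_1$ have density $1+2\varepsilon$ on $\Omega^-$ and $1-2\varepsilon$ on $\Omega^+$, and let the other $P_i$ be uniform. Put
$$Y=(n_i(\Omega^-))_{i\le k},\qquad L_\Omega=\prod_iL_{i\Omega}(\theta_i(\Omega)),\qquad\Delta=|\theta_1(\Omega)-\tfrac12-\varepsilon| .$$
Let $\Pi_Y\propto L_\Omega\,d\Pi$ be the posterior given $Y$ alone.

Given the root parameters, both children of the root are in state $(I,I)$ with prior probability at least $\rho^4$. On that event $L=L_\Omega$ and $W_1(Q_1,P_1)=\Delta/2$. Hence
$$\int W_1(Q_1,P_1)\,d\Pi(\cdot\mid\mathbf X)\ge\frac{\rho^4}2\,\frac{\int\Delta L_\Omega\,d\Pi}{m(\mathbf X)} .$$
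The observations are uniform within each half of $\Omega$, so $E_P\{m(\mathbf X)\mid Y\}=\int L_\Omega\,d\Pi$. Conditional Jensen's inequality now gives
$$\mathbb E\,W_1(Q_1,P_1)\ge\frac{\rho^4}2\,E_P\int\Delta\,d\Pi_Y .\tag{S3}$$

*Lower bound: the samples are pooled.* Let $M(Y)=\int_{\{\tau(\Omega)<\infty\}}L_\Omega\,d\Pi$. Let $G(Y)$ be the product over samples of the functions in Lemma S3 for $p=1/2$. Write $E_0$ for expectation when $\varepsilon=0$. Then $E_0(MG)\le1$ and $E_0(1/G)\le e^{-c_1\Lambda}$. By the Markov and Cauchy–Schwarz inequalities,
$$E_0\mathbf 1\{M>1\}\le E_0\sqrt M\le e^{-c_1\Lambda/2}.$$
The likelihood ratio of the true law to the uniform law has second moment $(1+4\varepsilon^2)^{n_1}$ under $E_0$. If $16n_1\varepsilon^2\le c_1\Lambda$, another application of Cauchy–Schwarz gives
$$E_P\mathbf 1\{M>1\}\le e^{-c_1\Lambda/8}\le2^{-c_1/8}<1 .$$
The root state $(I,I)$ contributes at least $\rho^2$ to $\int L_\Omega\,d\Pi$. So $\Pi_Y\{\tau(\Omega)=\infty\}\ge\rho^2/(1+\rho^2)$ when $M\le1$, and therefore $E_P\Pi_Y\{\tau(\Omega)=\infty\}\ge c$.

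Given $Y$ and $\tau(\Omega)=\infty$, conjugacy shows that the mean of $\theta_1(\Omega)$ lies between $1/2$ and $\bar Y=\sum_iY_i/N$. Since $E_P\bar Y=1/2+\varepsilon n_1/N$, the conditional mean of $\Delta$ is at least $\varepsilon(1-n_1/N)-|\bar Y-E_P\bar Y|$. As $\mathrm{Var}(\bar Y)\le1/(4N)$, inequality (S3) yields
$$\mathbb E\,W_1(Q_1,P_1)\ge c\Big(1-\frac{n_1}N\Big)\varepsilon-\frac C{\sqrt N}
\qquad\text{for }0\le\varepsilon\le c_2\min\{1,\sqrt{\Lambda/n_1}\}.\tag{S4}$$

The choices $\varepsilon=0$ and $\varepsilon=1/(4\sqrt{n_1})$ give data laws with $\chi^2$ divergence at most $e^{1/4}-1$. The two values of $P_1$ are at $W_1$ distance $1/(8\sqrt{n_1})$. A posterior draw is a randomized estimator, so Le Cam's two-point bound gives $r_1\ge cn_1^{-1/2}\ge cN^{-1/2}$. This absorbs the last term of (S4) and proves (a).

*Necessity in (b).* Suppose $\Lambda\ge\eta n_1$ along a subsequence, where $0<\eta\le1$. Then eventually $N-n_1\ge\Lambda-\log n_1\ge\eta n_1/2$, so $1-n_1/N\ge\eta/3$. With the fixed value $\varepsilon=c_2\sqrt\eta$, the right side of (S4) has a positive lower limit along this subsequence. ∎

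### Proof of Theorem 2: Oracle inequality

We first bound $R$. We then bound an effective number of sample-specific parameters under the posterior. Finally, we bound the loss by the amount of overfitting, and the overfitting by the number of parameters.

*Step 1: the bound on $R$.* Fix $U\subset V$ and $(g_i)\in\mathcal M(U,V)$. Assign state $(1,1)$ on $U$, state $(I,1)$ on $V\setminus U$, and state $(I,I)$ elsewhere. This has prior probability at least $\rho^{4|V|+2}$. By Lemma S1,
$$\log m(\mathbf X)\ge\sum_{i,j}\log g_i(X_{ij})-C\Big[1+|U|+\sum_{A\in U}\sum_i\log\{1+n_i(A)\}+|V\setminus U|\log N\Big].$$
Take expectations and use concavity of the logarithm. This gives the second inequality of the theorem. For the first, we may assume $R<\infty$.

*Step 2: effective dimension.* For a tree $U$, define
$$d_i(U)=\sum_{A\text{ leaf of }U}\min\{1,n_iP_i(A)\}-1\ \ge0,\qquad d(U)=\sum_id_i(U).$$
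We claim that
$$\mathbb E\,d(T)\le C(1+R).\tag{S5}$$

Let $\chi_{iA}$ indicate that both children of $A$ contain points of sample $i$. Put $K_i(U)=\sum_{A\in U}\chi_{iA}$ and $K=\sum_iK_i$. Let $G_{iA}$ be the function of Lemma S3 for $(n,p)=(n_i(A),p_i(A))$, evaluated at $n_i(A^-)$, with $G_{iA}=1$ if $n_i(A)\le1$. Put $G(U)=\prod_{A\in U}\prod_iG_{iA}$.

Under $E_\Pi$, condition on the states, the concentrations and the common splits $\theta(A)$, and reveal the counts level by level. The new counts at nodes of $T$ are conditionally independent diffuse beta-binomials. Hence $E_\Pi G(T)\le1$, and Lemma S4(a) gives $\mathbb E\log G(T)\le R$.

Under $E_P$, the new counts are conditionally independent binomials. The conditional mean of $\chi_{iA}$ is at most the quantity $w$ of Lemma S3, and $\chi_{iA}=0$ if $n_i(A)\le1$. Choose $c'$ with $e^{c'}-1=c$, where $c$ is the constant in Lemma S3(ii). By Cauchy–Schwarz, $(e^{c'\chi_{iA}}/G_{iA})^{1/2}$ has conditional mean at most one. Thus $E_P\{e^{c'K(U)}/G(U)\}^{1/2}\le1$ for each fixed $U$. Lemma S4(c) gives $\mathbb E\{c'K(T)-\log G(T)\}\le C(1+R)$. Adding the two bounds,
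$$\mathbb E\,K(T)\le C(1+R).\tag{S6}$$

Next we show that $E_Pe^{-K_i(U)}\le e^{-cd_i(U)}$ for fixed $U$. Note that $K_i+1$ is the number of leaves occupied by sample $i$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983): for nonnegative decreasing functions of distinct counts, the mean of the product is at most the product of the means. A leaf $A$ is occupied with probability at least $(1-e^{-1})\min\{1,n_iP_i(A)\}$, and $(1-e^{-1})^2>1/3$. So
$$E_Pe^{-K_i}\le e^{1-(d_i+1)/3}\le e^{-d_i/6}\qquad\text{if }d_i\ge4 .$$
If $d_i<4$, let $1-x$ be the largest leaf probability. Then $d_i\le n_ix$. Since $n_i\ge2$, the probability that $K_i=0$ is at most $(1-x)^{n_i-1}\le e^{-d_i/2}$. Hence
$$E_Pe^{-K_i}\le1-(1-e^{-1})(1-e^{-d_i/2})\le e^{-cd_i}.$$
By independence of the samples, $E_Pe^{cd(U)-K(U)}\le1$. Lemma S4(c) and (S6) now prove (S5).

*Step 3: rare cells.* Call $A$ *rare* for sample $i$ if $n_iP_i(A)<1$. Call a node of $U$ *light* for sample $i$ if it has a rare child, and *heavy* otherwise. Let $\Xi_i(U)$ be the union of the rare leaves. Then
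$$\#\{\text{nodes of }U\text{ heavy for }i\}\le d_i(U),\qquad n_iP_i(\Xi_i(U))\le2d_i(U).\tag{S7}$$
For the first bound, put $\mu(A)=\min\{1,n_iP_i(A)\}$. By telescoping, $d_i(U)=\sum_{A\in U}\{\mu(A^-)+\mu(A^+)-\mu(A)\}$. Each term is nonnegative, and equals one at a heavy node. For the second, $d_i\ge n_iP_i(\Xi_i)$ if some leaf is not rare, and otherwise $d_i=n_i-1\ge n_i/2$.

It follows that $E_P\exp\{\sum_in_i(\Xi_i(U))\}\le e^{4d(U)}$. By Lemma S4(c) and (S5),
$$\mathbb E\sum_in_i(\Xi_i(T))\le C(1+R).\tag{S8}$$

*Step 4: from loss to overfitting.* Fix the parameters and write $\Xi_i=\Xi_i(T)$. Define a density $\tilde f_i$ as follows. Its split is $\theta_i(A)$ at light nodes of $T$ and $p_i(A)$ at heavy nodes. Its conditional law on each leaf of $T$ is that of $P_i$, or is uniform if the leaf is $P_i$-null.

Let $u_i$ be $(q_i/f_i)^{1/2}$ clipped to $[1/2,2]$. Bounded versions of this ratio are familiar from robust testing (Baraud, 2011). Let $v_i=1/2$ on $\Xi_i$ and $v_i=u_i$ elsewhere. None of these functions depends on the data. Checking separately the cases $q_i>4f_i$, $q_i<f_i/4$ and the remaining one gives
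$$f_i+q_i-f_iu_i-q_i/u_i\ge\tfrac14(\sqrt{f_i}-\sqrt{q_i})^2 .\tag{S9}$$

Let $f_i^*$ be the modification of $\tilde f_i$ that, at each light node with a non-rare child, sends all mass to that child. Off $\Xi_i$ we have $f_i^*\ge\max(f_i,\tilde f_i)$. Hence
$$\int_{\Xi_i^c}(\tilde f_i-f_i)_+\le\int_{\Xi_i^c}(f_i^*-f_i)\le P_i(\Xi_i),$$
and so
$$\int\tilde f_iv_i=\tfrac12+\int_{\Xi_i^c}\tilde f_i\,(u_i-\tfrac12)\le\int f_iu_i+\tfrac32P_i(\Xi_i).$$
Put $a_i=\log\int\tilde f_iv_i$ and $a_i'=\log\int q_i/u_i$. Using $\log x\le x-1$, (S9) and (S7), we obtain
$$\sum_in_i(a_i+a_i')\le-\tfrac14\sum_in_ih^2(f_i,q_i)+3d(T).$$

Now define
$$\Phi_1=\sum_{i,j}\log\frac{\tilde f_iv_i}{q_i}(X_{ij})-\sum_in_ia_i,\qquad
\Phi_2=-\sum_{i,j}\log u_i(X_{ij})-\sum_in_ia_i' .$$
Integrating first over the data shows that $E_\Pi e^{\Phi_1}=E_\Pi e^{\Phi_2}=1$. So $\mathbb E(\Phi_1+\Phi_2)\le2R$ by Lemma S4(a). Since $v_i/u_i\ge1/4$ on $\Xi_i$ and $v_i=u_i$ elsewhere,
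$$\tfrac14\sum_in_ih^2(f_i,q_i)\le\Phi_1+\Phi_2+3d(T)+(\log4)\sum_in_i(\Xi_i)+O,\tag{S10}$$
where $O=\sum_{i,j}\log(q_i/\tilde f_i)(X_{ij})$. In view of (S5) and (S8), it remains to show that $\mathbb E\,O\le C(1+R)$.

*Step 5: overfitting.* The light nodes cancel in $q_i/\tilde f_i$. Thus $O\le O(T,T')$, where
$$O(U,V)=\sum_i\sum_{\substack{A\in U\\\text{heavy for }i}}\log\frac{\max_tL_{iA}(t)}{L_{iA}(p_i(A))}
+\sum_{A\in V\setminus U}\log\frac{\max_t\prod_iL_{iA}(t)}{\prod_iL_{iA}(p_i(A))}
+\sum_{i,j}\log\frac{f_i^V}{f_i}(X_{ij}),$$
and $f_i^V$ is the average of $f_i$ over each leaf of $V$.

Fix $U,V$. Given the counts up to its level, each ratio in the first two sums is the likelihood ratio of the best common success probability to the true probabilities, for some number $n$ of independent Bernoulli trials. It equals one if $n=0$. Otherwise let $\bar Z$ be the mean of the trials and $\bar p$ its expectation. The ratio factors as $e^{n\,\mathrm{kl}(\bar Z,\bar p)}D$, where kl is the Bernoulli divergence and $D$ is the likelihood ratio of the common probability $\bar p$ to the truth. In particular $ED\le1$.

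Theorem 1 of Hoeffding (1963), which allows unequal success probabilities, gives $\Pr\{n\,\mathrm{kl}(\bar Z,\bar p)>x\}\le2e^{-x}$. Hence $Ee^{n\,\mathrm{kl}(\bar Z,\bar p)/2}\le3$. By Cauchy–Schwarz, the fourth root of each ratio has conditional mean at most $\sqrt3<2$.

Given the leaves of $V$ in which the observations fall, the exponential of the third sum has mean at most one, and so does its fourth root. Integrating from the leaves to the root and using (S7),
$$E_Pe^{O(U,V)/4}\le2^{d(U)+|V|}.$$
Lemma S4(b), Lemma S4(c) and (S5) give $\mathbb E\,O(T,T')\le C(1+R)$. Taking expectations in (S10) completes the proof. ∎

### Proof of Theorem 3: Strong consistency

Write $f^{(l)}$ for the average of $f$ over the cells of $\mathcal A_l$, and $U_l$ for the tree of all nodes of level less than $l$.

*Sufficiency.* Apply Theorem 2 with $U=V=U_l$ and $g_i=f_i^{(l)}$. For fixed $l$ the penalty is $O(\log N)=o(n_1)$, so
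$$\limsup\mathbb E\,h^2(f_1,q_1)\le C\sup(N/n_1)\max_i\mathrm{KL}(f_i,f_i^{(l)}).$$
Now $\mathrm{KL}(f_i,f_i^{(l)})=\int f_i\log f_i-\int f_i^{(l)}\log f_i^{(l)}$. This tends to zero as $l\to\infty$, by martingale convergence and Fatou's lemma.

*Necessity: construction.* After passing to a subsequence and relabelling, assume that $N/n_1\to\infty$ and that sample 2 is the largest. Put $\eta_m=2^{-2^{m+1}}$ for $m\ge1$, so that $\eta_{m+1}=\eta_m^2$ and $\sum_m\eta_m\le1/8$. Choose a further subsequence of designs, indexed by $m$, and integers $l_m,l_m'$ such that
$$n_1/N\le\eta_m^4,\qquad4n_1\le2^{l_m}<8n_1,\qquad2^{l_m'}=2^{l_m}/\eta_m,\qquad l_{m+1}\ge l_m' .$$
This is possible because $n_1\to\infty$.

Let $J_m$ be the union of the leftmost level-$l_m'$ descendants of the cells in $\mathcal A_{l_m}$, and let $J=\bigcup_mJ_m$. The length of $J$ is between $1/16$ and $1/8$. Let $f_2$ be the uniform density on $J$, and let all other $f_i$ equal one. The set $\bigcup_{m'>m}J_{m'}$ covers a fraction at most $2\eta_m^2$ of any cell of level at most $l_m'$.

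*The large sample is learned.* Apply Theorem 2 to the $m$th design, with $U=V=U_{l_m'}$ and $g_i=f_i^{(l_m')}$. Each cell of level $l_m'$ lies inside $J_1\cup\dots\cup J_m$ or is disjoint from it. Therefore
$$\mathrm{KL}(f_2,g_2)\le16\sup_{x\le2\eta_m^2}x\log(1/x)=o(\eta_m).$$
Using $\log(1+x)\le\sqrt x$ and Cauchy–Schwarz on each level,
$$1+\mathrm{pen}(U,V)\le2^{l_m'}+Ck(N2^{l_m'})^{1/2}\le CkN\eta_m^{3/2}.$$
As $n_2\ge N/k$ and $k$ is fixed, it follows that $\mathbb E\,h^2(f_2,q_2)=o(\eta_m)$.

*The small sample is not.* At least $7/8$ of the cells $A\in\mathcal A_{l_m}$ are disjoint from $J_1,\dots,J_{m-1}$. Each of these has $P_2(A)\ge\eta_m2^{-l_m}$ and $p_2(A)\ge1/(1+\eta_m)\ge7/8$. By Lemma S2(b), the expected fraction of them with $\theta_2(A)<3/4$ tends to zero. At most a quarter of the cells of $\mathcal A_{l_m}$ contain a point of sample 1. So for large $m$, the expected fraction of cells with both $\theta_2(A)\ge3/4$ and $n_1(A)=0$ is at least $1/2$.

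Condition on the data and on all parameters other than the splits $\theta_1(\cdot)$, and take such a cell. If $\tau(A)=\infty$, then $\theta_1(A)=\theta_2(A)\ge3/4$. If $\tau(A)<\infty$, then $\theta_1(A)$ retains its diffuse Beta prior. By Lemma S2(a), in both cases $\{\theta_1(A)-1/2\}^2$ has conditional mean at least $c$. Lemma S2(b) now gives $\mathbb E\,h^2(f_1,q_1)\ge c/2$ for all large $m$. ∎

### Proof of Theorem 4: Adaptive rates

For $s\in(0,1]$, $D\ge0$ and $y>0$, let $l=l(s,D,y)$ be the integer with
$$2^l\le\max\{1,(D^2/y)^{1/(2s+1)}\}<2^{l+1}.$$
Put $\psi=\min\{D^2,D^{2/(2s+1)}y^{2s/(2s+1)}\}$. Then
$$(2^l-1)y\le\psi\le D^22^{-2sl}\le4\psi\le8\cdot2^ly .\tag{S11}$$

*Upper bound.* Take $l_1=l(\gamma,\delta,\Lambda/N)$, $l_*=l(\alpha,B,N^{-1}\log N)$ and $l_2=\max(l_1,l_*)$. On each $A\in\mathcal A_{l_1}$ define
$$g_i=g^{(l_2)}\,P_i(A)\Big/\int_Ag .$$
Then $(g_i)\in\mathcal M(U_{l_1},U_{l_2})$. The ratio $P_i(A)/\int_Ag$ is a weighted average of $f_i/g$ over $A$, so
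$$|\log(f_i/g_i)|\le\delta2^{-\gamma l_1}+B2^{-\alpha l_2}.$$
Bounding KL by the $\chi^2$ divergence gives $\mathrm{KL}(f_i,g_i)\le C(\delta^22^{-2\gamma l_1}+B^22^{-2\alpha l_*})$. The penalty is at most $4(2^{l_1}-1)\Lambda+(2^{l_*}-1)\log N$. Theorem 2 and (S11) prove (a). For equal sizes $\Lambda/N=n^{-1}\log n$, which gives the upper bound in (b).

*A family for the lower bounds.* It suffices to obtain each term of $\Psi$ separately. We consider two cases:
$$\text{Case I: }(s,D,M,r)=(\alpha,B,N,1),\qquad\text{Case II: }(s,D,M,r)=(\gamma,\delta,n,k).$$
In both cases $N=rM$, and we may assume $D>0$. Given $y$, let $l=l(s,D,y)$ and $\varepsilon=c_0D2^{-sl}$, where $c_0$ is a small constant. For signs $\sigma_{iA}$, put
$$f_i(x)=1+\varepsilon\sum_{A\in\mathcal A_l}\sigma_{iA}\mathbf 1_A(x)\sin(2\pi2^lx).$$
In Case I the signs are not allowed to depend on $i$. We have $\|\log f_i\|_s\le C\varepsilon2^{sl}\le D$ for small $c_0$. So the tuple lies in $\mathcal F$, with $g=f_1$ in Case I and $g=1$ in Case II. By (S11), it is enough to bound each risk from below by $c\varepsilon^2$.

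*Minimax lower bound.* Take $y=1/M$. There are $r2^l$ free signs. Changing one of them changes the data law by a Kullback–Leibler divergence at most $CM\varepsilon^22^{-l}\le8Cc_0^2$. For small $c_0$, the two laws are then within total variation distance $1/2$.

The loss $\mathcal L$ is a sum of squared distances, one for each free sign. The two values of a sign are separated in the corresponding term by at least $c\varepsilon^22^{-l}/r$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) shows that any estimator of the signs errs on a fixed fraction of them in expectation, for some sign pattern. The minimax risk is therefore at least $c\varepsilon^2$.

*Posterior lower bound.* We use the prior small-ball method of Castillo (2008). Take $y=M^{-1}\log M$. Set $\sigma_{iA}=1$ in Case I and $\sigma_{iA}=(-1)^i$ in Case II. For $A\in\mathcal A_l$ we have $P_i(A)=2^{-l}$ and $p_i(A)=1/2+\sigma_{iA}\varepsilon/\pi$.

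Call sample $i$ *close* at $A$ if $|\theta_i(A)-p_i(A)|<\varepsilon/4$. Call $A$ *matched* if at least $4k/5$ samples are close there. Let $H=\{\mathcal L(f,q)\le\varepsilon^2/160\}$. On $H$, Lemma S2(b) shows that at most a tenth of the pairs $(i,A)$ are not close. Hence at least half the nodes of $\mathcal A_l$ are matched.

Given the states, the nodes are independent under the prior. We claim that each is matched with probability at most $(C\varepsilon)^{4r/5}$.

- In Case I, the split $\theta_i(A)$ either equals $1/2$, which is not close, or has a mixture of diffuse Beta laws. By Lemma S2(a) it is close with probability at most $C\varepsilon$. Markov's inequality gives the claim.
- In Case II, if $\tau(A)=\infty$ then at most $\lceil k/2\rceil<4k/5$ samples are close. Otherwise the splits are conditionally independent diffuse Beta variables, and the probability is at most $2^k(C\varepsilon)^{4k/5}$.

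A union bound over the set of matched nodes gives, for small $c_0$,
$$\Pi(H)\le2^{2^l}(C\varepsilon)^{2r2^l/5}\le e^{-t},\qquad t=\tfrac15r2^l\log(1/\varepsilon).$$
Lemma S4(a), applied to $\Phi=t\mathbf 1_H-\log2$, gives $\mathbb P(H)\le(R+\log2)/t$.

The root state $(I,I)$ shows that $m(\mathbf X)\ge\rho^2$. So, by (S11),
$$R\le N\varepsilon^2+C\le8c_0^2\,r2^l\log M+C .$$
Also $y\le M^{-1/2}$ and $D\le B$, so (S11) gives $\log(1/\varepsilon)\ge c\{\log M+\log(1/c_0)\}$ for small $c_0$, with $c$ independent of $c_0$. Taking $c_0$ small enough makes $\mathbb P(H)\le1/2$. Hence $\mathbb E\,\mathcal L(f,q)\ge\varepsilon^2/320$, which completes the proof. ∎
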